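\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Fit}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Rates for Distributed Constrained Online Learning with Finite-Gain Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of agents that act in continuous time to minimize convex Lipschitz costs under jointly feasible convex Lipschitz constraints. Both vary arbitrarily and are observed locally. A single agent can keep its regret bounded independently of the horizon $T$. We determine what is lost in a network of deterministic dynamical systems with finite gain. There are two obstructions. If the dynamics are Lipschitz, with fixed Lipschitz constant and state dimension, the worst case regret is $\Omega(\sqrt T)$ as soon as there are two agents. If only the gain is fixed, while local dissipation and memory are unrestricted, it is $\Omega(T^{D/(2D+1)})$ on every graph of diameter $D$. A relayed saddle point algorithm, tuned to the graph and the horizon, matches both bounds. This determines the minimax regret as a function of gain, Lipschitz constant and state dimension, up to graph dependent constants and a logarithm of the state dimension. Given enough dissipation or memory, the algorithm has no disagreement, regret $O(T^{D/(2D+1)})$ and saturated global fit $O(T^{D/(2D+1)}\log T)$. Up to the logarithm, this fit is the best possible among bounds that do not depend on the dimension of the actions.
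\end{abstract}

\section{Introduction}
Teams of robots, sensors or servers often have to agree on a decision although each member sees only part of the objective and of the constraints. When these change unpredictably, performance is measured by regret, the excess cost over the best fixed feasible action \cite{zinkevich}, and by fit, the accumulated constraint violation \cite{mahdavi,pr}. In discrete time the optimal regret is of order $\sqrt T$. It can be combined with violation $O(\sqrt T\log T)$ in any dimension \cite{sinha}, or $O(\sqrt T)$ in a fixed dimension \cite{sarkar}. Distributing the problem changes the constant in the regret but not the exponent \cite{hosseini,wan,yi}.

Continuous time is different. A single agent that follows a gradient or saddle point flow has regret bounded by a constant \cite{pr,kwon}. Networked saddle point flows were proposed in \cite{lee} and by Paternain, Lee, Zavlanos and Ribeiro \cite{plzr}. The latter introduce global regret and fit, which evaluate the action of each agent on the functions of all agents. They state bounds of order $\sqrt T$ and observe that disagreement keeps them from recovering the centralized constants \cite[Remark 1]{plzr}. This leaves open whether the loss is due to the algorithm or to decentralization itself, and how large it has to be. Discrete time lower bounds do not help, since they already fail for one agent. Constant regret is obtained in \cite{yu} for a different problem, in which each cost is evaluated only at the action of its owner. Discontinuous couplings can track network averages exactly \cite{chen}, but they have infinite gain.

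Here we answer the question for dynamics with finite gain. The agents may use any nonlinear, time varying rule with any internal variables, and we account for three resources. The \emph{gain} $\eps$ limits the rate at which an agent responds to its data and its neighbors. The \emph{bandwidth} $\omega$ is the Lipschitz constant of the dynamics, so it also limits the rate at which an agent can forget. The \emph{order} $m$ is the size of the network state, counted in action vectors. For a fixed graph of diameter $D\ge1$, with $\omega\ge2\eps$ and with $m$ and $\eps T$ above graph dependent thresholds, we show that the minimax regret on the unit ball is of order
\begin{equation}\label{eq_main}
\max\left\{\frac{(\eps T)^{D/(2D+1)}}{\eps},\ \sqrt{\frac{T}{m\omega}}\right\},
\end{equation}
up to a factor $\sqrt{\log m}$ in the second term (Theorem \ref{thm_minimax}). Thus $\sqrt T$ is the optimal rate when all three resources are fixed. At the same gain, faster forgetting or more memory gives a polynomial improvement, until the diameter sets the exponent. The rate is then $T^{1/3}$ on a complete graph, $T^{2/5}$ on a star and $T^{3/7}$ at diameter three. To our knowledge, neither the lower bounds nor the rates below $\sqrt T$ were known.

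The algorithm is a saddle point flow in the tradition of \cite{arrow}, driven by subgradients that are relayed through chains of filters. Faster filters add less lag but attenuate more at each hop, and balancing the two effects gives the exponent $D/(2D+1)$. The exponential multipliers are adapted from Sinha and Vaze \cite{sinha}, and the energy function is the one used for continuous time dual averaging \cite{kwon}. The first lower bound in \eqref{eq_main} combines a propagation estimate in the style of Lieb and Robinson \cite{lieb} with the random sign blocks used for delayed prediction \cite{weinberger}. For the second we build an environment that reacts to the network so that small regret forces phase space volume to expand. The links between bounded regret and passivity \cite{cheung}, and between passivity and relative degree \cite{byrnes}, are qualitative precursors of this bound. Volume counting is familiar from control under data rate limits \cite{colonius}.

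Section \ref{sec_problem} defines the problem and the class of dynamics. Section \ref{sec_algorithm} presents the algorithm, and Section \ref{sec_upper} bounds its fit and regret. Section \ref{sec_lower} proves the lower bounds and the minimax theorem. Section \ref{sec_conclusion} concludes.

\section{Online Learning in Networks with Finite Gain}\label{sec_problem}
Let $N\ge2$ agents be the nodes of a connected undirected graph with neighborhoods $\mathcal N_i$, distance $d(i,j)$ and diameter $D$. At time $t\in[0,T]$ agent $i$ plays $x_i(t)\in\X\subset\mathbb R^n$ and observes a cost $f_{0i}(t,\cdot)$ and a constraint $f_i(t,\cdot)$. The constraint is scalar, since several constraints can be replaced by their maximum. We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for its closed unit ball and $P_\X$ for the projection on $\X$. An \emph{environment} is a family of costs and constraints that satisfies the following two assumptions.

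\begin{assumption}\label{as_convex}
The set $\X\subseteq\Ball$ is compact and convex. The functions $f_{0i}(t,x)$ and $f_i(t,x)$ are integrable in $t$, and convex and $1$-Lipschitz in $x\in\mathbb R^n$.
\end{assumption}

\begin{assumption}\label{as_feasible}
The set $\X^\dagger=\{x\in\X: f_i(t,x)\le0\text{ for all }i,t\}$ is not empty.
\end{assumption}

Strict feasibility is not required. An agent is \emph{idle} at time $t$ if both of its functions vanish identically at that time.

\subsection{Global Regret and Global Fit}
Let $f_0=\frac1N\sum_jf_{0j}$ and let $x^*$ minimize $\int_0^Tf_0(t,x)\,dt$ over $\X^\dagger$. Following \cite{plzr}, with the average cost in place of the sum, the regret of agent $i$ is
\begin{equation}
\Reg_T^i=\int_0^T\big(f_0(t,x_i(t))-f_0(t,x^*)\big)\,dt .
\end{equation}
Its fit and its saturated fit for the constraint of agent $j$ are
\begin{equation}
\Fit^i_{Tj}=\int_0^T\! f_j(t,x_i(t))\,dt,\quad
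\tilde\Fit^i_{Tj}=\int_0^T\! f_j^+(t,x_i(t))\,dt,
\end{equation}
where $f_j^+=\max\{f_j,0\}$. The saturation level is zero, so slack never offsets violation. We prove upper bounds for the larger quantity $\tilde\Fit^i_{Tj}$ and lower bounds for the smaller quantity $\Fit^i_{Tj}$.

\subsection{Gain, Bandwidth and Order}
Agent $i$ has a state $z_i\in\mathbb R^{M_i}$ with a fixed initial value. The designer equips each state space with a norm, written $|\cdot|$. With $z=(z_1,\dots,z_N)$, the network evolves as
\begin{equation}\label{eq_dynamics}
\dot z_i\in F_i(t,z)+\eps u_i(t),\qquad x_i=h_i(t,z_i)\in\X .
\end{equation}
The possibly set valued map $F_i$ depends only on the states of $i$ and its neighbors. The input $u_i(t)$ carries the local data. It belongs to a set determined by $t$, $z_i(t)$, $f_{0i}(t,\cdot)$ and $f_i(t,\cdot)$, for instance a subdifferential at $x_i(t)$. All maps are measurable in $t$ and may depend on $T$ and on the graph. Solutions are absolutely continuous. We require that, in every environment, any solution on $[0,t]$ with $t\ge0$ can be continued to $[0,T]$.

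Let $[a;b]=\lim_{s\downarrow0}(|a|-|a-sb|)/s$ be the one sided derivative of the norm. For the Euclidean norm and $a\neq0$ it equals $a^\top b/\|a\|$.

\begin{definition}[\bf Gain]\label{def_gain}
The dynamics \eqref{eq_dynamics} have gain $\eps>0$ if $h_i$ is $1$-Lipschitz in $z_i$, $|u_i|\le1$, $u_i=0$ whenever $i$ is idle, and
\begin{equation}\label{eq_gain}
[z_i-z_i';\,b-b']\le\eps\max_{j\in\mathcal N_i\cup\{i\}}|z_j-z_j'|
\end{equation}
for all $i,t,z,z'$ and all $b\in F_i(t,z)$, $b'\in F_i(t,z')$.
\end{definition}

The conditions on $h_i$ and $u_i$ fix the units of the state. Condition \eqref{eq_gain} holds if $F_i$ is $\eps$-Lipschitz, but it is weaker, because it does not restrict dissipation. A leak $-\alpha z_i$ can be added to $F_i$ for any $\alpha>0$. With the Euclidean norm, the dynamics can also be projected on any closed convex set. The class therefore contains projected subgradient and dual averaging flows with linear consensus terms. It contains the flow of \cite{plzr} if the multipliers are confined to a bounded box and the constraint values are bounded.

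\begin{definition}[\bf Bandwidth and order]\label{def_band}
Dynamics with gain $\eps$ have order $m\ge1$ if $\sum_iM_i\le mn$. They have bandwidth $\omega\ge\eps$ if the following holds when the constraints vanish and the costs are linear, $f_{0i}(t,x)=g^\top x$. The right hand side of the equation for $\dot z_i$ is a single valued function $H_i(t,z,g)$, uniformly Lipschitz in $g$ with some constant, and
\begin{equation}\label{eq_band}
|H_i(t,z,g)-H_i(t,z',g)|\le\omega\max_j|z_j-z_j'| .
\end{equation}
\end{definition}

These restrictions are harmless for a single unconstrained agent. The flow $\dot z\in-\eps\,\partial f_0(t,x)$ with $x=P_\X(z)$ has gain $\eps$, bandwidth $\eps$, order one and regret $O(1/\eps)$ \cite{kwon}. For networks, the rates are expressed through
\begin{equation}\label{eq_psi}
\Psi_k=\frac1\eps\,(k\eps T)^{k/(2k+1)},\qquad k\ge1 .
\end{equation}

\begin{remark}
We do not use the bounds of \cite{plzr}. In its March 2019 version, the proof of Proposition 1 bounds $(\int_0^T\|x_i-x_j\|\,dt)^2$ by $\int_0^T\|x_i-x_j\|^2dt$, which omits a factor $T$. For a fixed proximity tolerance $\gamma$ the stated rates can fail. Take two agents on $[-1,1]$ with slack constraints and costs $(x\mp a)^2$, where $0<a\le\min\{1,\sqrt\gamma/2\}$. Started at $\pm a$ with zero multipliers they never move, so their disagreement and regret are linear in $T$.
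\end{remark}

\section{Relayed Online Saddle Point}\label{sec_algorithm}
Agent $j$ measures the violation $v_j(t)=f_j^+(t,x_j(t))$ and subgradients $g_{0j}(t)\in\partial f_{0j}(t,x_j(t))$ and $g_j(t)\in\partial f_j^+(t,x_j(t))$. By Assumptions \ref{as_convex} and \ref{as_feasible}, each of the three blocks of
\begin{equation}
w_j^0=(g_{0j},\,g_j,\,v_j/2)
\end{equation}
has norm at most one. This signal passes through $D$ filters with a common rate $\alpha\ge\eps$,
\begin{equation}\label{eq_filter}
\dot w_j^k=-\alpha w_j^k+\eps w_j^{k-1},\quad w_j^k(0)=0,\quad 1\le k\le D .
\end{equation}
Every agent within distance $k-1$ of $j$ keeps a copy of $w_j^k$. For $k\ge2$ it reads $w_j^{k-1}$ from its own state if it has a copy, and otherwise from a neighbor closer to $j$. Since $d(i,j)\le D$, every agent $i$ finds $w_j^D$ in its own state or in that of a neighbor.

Solving \eqref{eq_filter} gives
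\begin{equation}\label{eq_kernel}
w_j^D=\Gamma\,\hat w_j^0,\qquad \hat\phi(t):=\int_0^t\kappa(t-s)\phi(s)\,ds ,
\end{equation}
where $\kappa$ is a probability density on $[0,\infty)$ with mean $\tau$. Here $\kappa$ is the density of a sum of $D$ exponential variables, so the attenuation is $\Gamma=(\eps/\alpha)^D$ and the lag is $\tau=D/\alpha$. Each agent can thus read $\hat g_{0j}$, $\hat g_j$ and $\hat v_j$ from $w_j^D$, and form $\hat g_0=\frac1N\sum_j\hat g_{0j}$. When reading $\hat g_{0j}$ and $\hat g_j$ it projects them on $\Ball$. This has no effect along solutions and makes the vector field globally Lipschitz.

The attenuation limits the step size that is available at gain $\eps$. We set
\begin{equation}\label{eq_eta}
\eta=\min\Big\{\frac{\eps}3,\frac{\eps\Gamma}3,\frac1{\sqrt{\tau T}}\Big\},\qquad B=\frac3\eta+2\eta\tau T .
\end{equation}
Agent $i$ keeps $y_i\in\mathbb R^n$ and $q_i\in\mathbb R^N$. It plays $x_i=P_\X(y_i)$, forms the multipliers $\lambda_{ij}=e^{q_{ij}}/N$ and follows
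\begin{subequations}\label{eq_saddle}
\begin{align}
\dot y_i&=-\eps(y_i-x_i)-\eta\,\frac{\hat g_0+\sum_j\lambda_{ij}\hat g_j}{1+\sum_j\lambda_{ij}},\label{eq_primal}\\
\dot q_{ij}&=\hat v_j/(2B).\label{eq_dual}
\end{align}
\end{subequations}
All agents start from $q_i(0)=0$ and from the same point $y_i(0)\in\X$.

The right hand side of \eqref{eq_filter} and \eqref{eq_saddle} has nonempty compact convex values and linear growth. It is measurable in time and upper semicontinuous in the state. Solutions of such inclusions exist and can be continued to $[0,T]$ \cite[\S7]{filippov}. The results below hold for all of them.

\section{Feasibility and Optimality}\label{sec_upper}
We first verify that the algorithm belongs to the class of Section \ref{sec_problem} and that the agents agree.

\begin{proposition}[\bf Finite Gain and Consensus]\label{prop_class}
The dynamics \eqref{eq_filter} and \eqref{eq_saddle} have gain $\eps$, bandwidth $\alpha+\eps$ and order $5N^2D$. Moreover, $(y_i(t),q_i(t))$ does not depend on $i$.
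\end{proposition}
\begin{proof}
The blocks of $z_i$ are $y_i$, the scalars $q_{ij}$ and the three blocks of each stored $w_j^k$. Let $|z_i|$ be the largest Euclidean norm of a block. The output map is $1$-Lipschitz. The input is $w_i^0$, which has norm at most one and vanishes when $i$ is idle.

For this norm it suffices to check \eqref{eq_gain} block by block. The terms $-\alpha w_j^k$ and $-\eps(y_i-P_\X(y_i))$ are negative gradients of convex functions of their own block, so their contribution is nonpositive. It remains to show that the other terms are $\eps$-Lipschitz. This is clear in \eqref{eq_filter}. In \eqref{eq_dual} the constant is $1/(B\Gamma)\le\eta/(3\Gamma)\le\eps$. The fraction in \eqref{eq_primal} is a convex combination of vectors of $\Ball$, each $1/\Gamma$-Lipschitz in the state. Its weights are a softmax of $(0,q_{i1}-\log N,\dots,q_{iN}-\log N)$, and the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The constant of this term is thus at most $\eta(1/\Gamma+2)\le\eps$.

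The two dissipative terms have Lipschitz constants $\alpha$ and $\eps$. With linear costs and no constraints the input does not depend on the state, which gives the bandwidth. The order follows from $M_i\le ND(2n+1)+n+N\le5NDn$.

By induction on $k$, all copies of $w_j^k$ coincide. Hence all pairs $(y_i,q_i)$ solve the same Lipschitz differential equation from the same initial value.
\end{proof}

From now on we drop the index $i$ from $x,y,q$ and $\lambda$. Define the instantaneous regret and the total weight as
\begin{equation}
r(t)=f_0(t,x(t))-f_0(t,x^*),\quad W(t)=1+\sum_j\lambda_j(t).
\end{equation}
The next lemma bounds the two together.

\begin{lemma}\label{lem_key}
Let Assumptions \ref{as_convex} and \ref{as_feasible} hold, and let \eqref{eq_kernel} hold for some probability density $\kappa$ with mean $\tau$. Then the solutions of \eqref{eq_saddle} satisfy
\begin{equation}\label{eq_key}
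\int_0^T\hat r(t)\,dt+B\,W(T)\le4B .
\end{equation}
In addition, every measurable $\phi:[0,T]\to[-2,2]$ satisfies
\begin{equation}\label{eq_tail}
\Big|\int_0^T\big(\phi(t)-\hat\phi(t)\big)\,dt\Big|\le B/2 .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{ap_key}.
\end{proof}

To evaluate $B$, suppose that $\eps T\ge1$ and let
\begin{equation}
\alpha^*=\eps(D\eps T)^{1/(2D+1)} .
\end{equation}
This rate satisfies $\eps^{-1}(\alpha^*/\eps)^D=\sqrt{DT/\alpha^*}=\Psi_D$. If $\eps\le\alpha\le\alpha^*$ and $\Gamma\ge(\eps/\alpha)^D$, then \eqref{eq_eta} gives
\begin{equation}\label{eq_B}
B\le\frac9\eps\Big(\frac\alpha\eps\Big)^D+5\sqrt{\tau T}\le9\sqrt{\frac{DT}\alpha}+5\sqrt{\tau T}.
\end{equation}
For the filters \eqref{eq_filter} this reads $B\le14\sqrt{DT/\alpha}$.

\begin{theorem}[\bf Feasibility]\label{thm_fit}
Let Assumptions \ref{as_convex} and \ref{as_feasible} hold, with $\eps T\ge1$ and $\eps\le\alpha\le\alpha^*$. Every solution of \eqref{eq_filter} and \eqref{eq_saddle} satisfies, for all $i$ and $j$,
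\begin{equation}
\tilde\Fit^i_{Tj}\le42\sqrt{DT/\alpha}\,\log\big(N(4+\eps T)\big).
\end{equation}
For $\alpha=\alpha^*$ the bound is $42\Psi_D\log(N(4+\eps T))$.
\end{theorem}
\begin{proof}
Since $\hat r\ge-2$ and $B\ge9/\eps$, \eqref{eq_key} gives $W(T)\le4+2T/B\le4+\eps T$. Integrating \eqref{eq_dual},
\[
\int_0^T\hat v_j\,dt=2Bq_j(T)\le2B\log\big(NW(T)\big).
\]
All agents play the same action, so $\tilde\Fit^i_{Tj}=\int_0^Tv_j\,dt$. By \eqref{eq_tail} this is at most $3B\log(N(4+\eps T))$. Now apply \eqref{eq_B}.
\end{proof}

\begin{theorem}[\bf Optimality]\label{thm_regret}
Under the hypotheses of Theorem \ref{thm_fit}, every solution satisfies, for all $i$,
\begin{equation}
\Reg^i_T\le42\sqrt{DT/\alpha}.
\end{equation}
For $\alpha=\alpha^*$ the bound is $42\Psi_D$.
\end{theorem}
\begin{proof}
Since $W(T)\ge2$, \eqref{eq_key} gives $\int_0^T\hat r\,dt\le2B$. By \eqref{eq_tail}, $\Reg_T^i=\int_0^Tr\,dt\le3B$. Now apply \eqref{eq_B}.
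\end{proof}

\subsection{Memory in Place of Bandwidth}\label{sec_memory}
The rate $\alpha^*$ grows with $T$. We show next that one fast filter can be replaced by a bank of slow ones. Fix an integer $p\ge1$ and let
\begin{equation}
\theta=\frac{25}\alpha,\qquad\nu=\frac{2\pi}{p\theta},\qquad\sigma=\frac{2\log(2p)}{p\theta}.
\end{equation}
Consider the Jackson kernel
\begin{equation}
J(s)=\Big|\frac1p\sum_{l=0}^{p-1}e^{\mathrm il\nu s}\Big|^4=\sum_{l=0}^{2p-2}c_l\cos(l\nu s),
\end{equation}
whose coefficients are nonnegative and add up to one. Replace each filter \eqref{eq_filter} by complex registers $\zeta_0,\dots,\zeta_{2p-2}$ that start at zero and obey
\begin{equation}\label{eq_bank}
\dot\zeta_l=-\sigma\zeta_l+\eps e^{-\mathrm il\nu t}w_j^{k-1},\quad
w_j^k=\operatorname{Re}\sum_lc_le^{\mathrm il\nu t}\zeta_l .
\end{equation}
Then $w_j^k$ is the convolution of $w_j^{k-1}$ with the nonnegative function $\eps e^{-\sigma s}J(s)$. Appendix \ref{ap_bank} shows that
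\begin{equation}\label{eq_moments}
\int_0^\infty\! e^{-\sigma s}J(s)\,ds\ge\frac1\alpha,\quad
\int_0^\infty\! se^{-\sigma s}J(s)\,ds\le\frac{1250}{\alpha^2}.
\end{equation}

\begin{corollary}\label{cor_bank}
Use the filters \eqref{eq_bank}, with their attenuation and lag in \eqref{eq_kernel} and \eqref{eq_eta}. The resulting dynamics have gain $\eps$, order $20N^2Dp$ and bandwidth
\begin{equation}
\eps+\max\Big\{\eps,\frac{\alpha\log(2p)}{12p}\Big\}.
\end{equation}
Theorems \ref{thm_fit} and \ref{thm_regret} hold for them with $560$ in place of $42$.
\end{corollary}
\begin{proof}
Treat the three parts of each $\zeta_l$ as blocks. Since $\sum_lc_l=1$, the output $w_j^k$ is $1$-Lipschitz in the state. The proof of Proposition \ref{prop_class} then applies, with leak $\sigma\le\alpha\log(2p)/(12p)$ and at most $4p$ times as many real states. By \eqref{eq_moments}, the representation \eqref{eq_kernel} holds with $\Gamma\ge(\eps/\alpha)^D$ and $\tau\le1250D/\alpha$. Hence Lemma \ref{lem_key} applies, and \eqref{eq_B} gives $3B\le560\sqrt{DT/\alpha}$.
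\end{proof}

In particular, regret $O(T^{D/(2D+1)})$ is attainable at the fixed bandwidth $2\eps$, with $p$ of order $T^{1/(2D+1)}\log T$.

\section{Fundamental Limits}\label{sec_lower}
In this section $\X=\Ball$, and \eqref{eq_dynamics} stands for arbitrary dynamics.

\subsection{The Limit Set by the Gain}
At finite gain, recent data of distant agents have very little effect on an action.

\begin{lemma}\label{lem_prop}
Let the dynamics have gain $\eps$. Consider two solutions, in possibly different environments, that coincide at time $t_0$. Suppose that all agents at distance less than $k$ from $i$ are idle in both environments. Then, for $0\le\eps s\le k+1$,
\begin{equation}
\|x_i(t_0+s)-x_i'(t_0+s)\|\le2\Big(\frac{e\eps s}{k+1}\Big)^{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $E_l(s)$ be the largest value of $|z_j-z_j'|$ at time $t_0+s$ among the agents with $d(i,j)\le l$. Let $E(s)$ be the largest value among all agents. For almost all times, $\frac d{dt}|z_j-z_j'|=[z_j-z_j';\dot z_j-\dot z_j']$. Moreover $[a;b+c]\le[a;b]+|c|$. Thus \eqref{eq_gain} gives $E(s)\le\eps\int_0^s(E+2)$, and Gr\"onwall's inequality yields
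\[
E_k(s)\le E(s)\le2(e^{\eps s}-1).
\]
For $l<k$ the inputs of the agents involved vanish, so $E_l(s)\le\eps\int_0^sE_{l+1}$. Integrating $k$ times,
\[
E_0(s)\le2\sum_{l>k}\frac{(\eps s)^l}{l!}\le2\Big(\frac{\eps s}{k+1}\Big)^{k+1}\sum_{l>k}\frac{(k+1)^l}{l!}.
\]
The last sum is at most $e^{k+1}$, and $h_i$ is $1$-Lipschitz.
\end{proof}

\begin{theorem}[\bf Distance Barrier]\label{thm_gain}
Let the dynamics have gain $\eps$, with no restriction on bandwidth or order. Fix an agent $i$ and an integer $k\ge1$ with $\eps T\ge k+1$, and let $S=\{j:d(i,j)\ge k\}$.

(a) For every $n\ge1$ there are an environment with linear costs and zero constraints, and a solution, such that
\begin{equation}
\Reg^i_T\ge\frac{|S|}{14N}\,\Psi_k .
\end{equation}

(b) Let $j\in S$ and $n\ge8(\eps T)^{(2k+2)/(2k+1)}$. There are an environment with zero costs and affine constraints, and a solution, such that $\Fit^i_{Tj}\ge\Psi_k/6$.
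\end{theorem}
\begin{proof}
Let $A=\eps T/(k+1)\ge1$ and divide $[0,T]$ into $L=\lceil7A^{(2k+2)/(2k+1)}\rceil$ equal slots. Since $L\le8A^{(2k+2)/(2k+1)}$,
\begin{equation}\label{eq_slots}
\frac T{\sqrt L}\ge\frac{(\eps T)^{\frac k{2k+1}}(k+1)^{\frac{k+1}{2k+1}}}{\sqrt8\,\eps}\ge\frac{\Psi_k}{\sqrt8}.
\end{equation}
Draw independent uniform signs $\xi_1,\dots,\xi_L$. In both constructions the agents outside $S$ are idle, and the data in slot $l$ depend only on $\xi_l$. By continuing solutions one slot at a time, we select a solution whose restriction to the first $l$ slots depends only on $\xi_1,\dots,\xi_l$.

Condition on $\xi_1,\dots,\xi_{l-1}$ and apply Lemma \ref{lem_prop} to the two values of $\xi_l$. This is allowed because $A\le L$. For any fixed unit vector $a$ and any $t$ in slot $l$,
\begin{equation}\label{eq_corr}
\big|\mathbb E[\xi_l\,a^\top x_i(t)]\big|\le\Big(\frac{eA}L\Big)^{k+1}\le\frac{e^{k+1}}{7^{k+1/2}\sqrt L}\le\frac1{2\sqrt L}.
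\end{equation}

For (a), give every agent of $S$ the cost $\xi_l\,a^\top x$ in slot $l$. Khintchine's inequality states that $\mathbb E|\sum_l\xi_l|\ge\sqrt{L/2}$ \cite{szarek}. Together with \eqref{eq_corr} and \eqref{eq_slots} it gives
\[
\mathbb E\,\Reg_T^i\ge\frac{|S|}N\Big(\frac T{\sqrt{2L}}-\frac T{2\sqrt L}\Big)\ge\frac{|S|}{14N}\Psi_k .
\]

For (b), we have $n\ge L$, so there are orthonormal vectors $a_1,\dots,a_L$. In slot $l$ give agent $j$ the constraint $L^{-1/2}-\xi_l\,a_l^\top x$, and let all other agents be idle. The unit vector $L^{-1/2}\sum_l\xi_la_l$ is feasible at all times. By \eqref{eq_corr} and \eqref{eq_slots}, $\mathbb E\,\Fit^i_{Tj}\ge T/(2\sqrt L)\ge\Psi_k/6$.

In each case some choice of signs attains at least the mean.
\end{proof}

With $k=D$, part (b) shows that Theorem \ref{thm_fit} with $\alpha=\alpha^*$ is optimal on every graph, up to its logarithm, among bounds that hold in all dimensions.

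\subsection{The Limit Set by Bandwidth and Order}
The second bound rests on Liouville's formula for Lipschitz vector fields; see, e.g., \cite{ambrosio}. Let $b(t,\chi)$ be integrable in $t$ and uniformly Lipschitz in $\chi$. Then its flow maps $\Phi_t$ are bi-Lipschitz, and every compact set $K$ satisfies
\begin{equation}\label{eq_liouville}
\operatorname{vol}\Phi_T(K)=\int_K\exp\Big(\int_0^T\operatorname{div}b(t,\Phi_t(\chi))\,dt\Big)d\chi .
\end{equation}
The divergence exists almost everywhere, which suffices because the flow preserves null sets.

The idea is to let the costs of the other agents react sharply to the action of agent $i$ and to their own running integral. If the regret is small, this feedback spends much of the time in its linear range, where it expands volume. A single agent would cancel the expansion, because the feedback would act directly on the state that produces its action. In a network it acts on the states of other agents, and such cross terms do not enter the divergence.

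\begin{theorem}[\bf Square Root Barrier]\label{thm_band}
Let the dynamics have gain $\eps$, bandwidth $\omega$ and order $m\le\omega T$. For every $n\ge1$ and every agent $i$ there is an environment with linear costs and zero constraints in which
\begin{equation}
\Reg_T^i\ge\frac1{64}\sqrt{\frac T{m\omega}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho=\frac1{32}\sqrt{T/(m\omega)}$ and suppose that $\Reg^i_T\le\rho/2$ in all such environments. Write $M=\sum_jM_j\le mn$ and $|z|=\max_j|z_j|$. Let $z^0$ be the prescribed initial state.

\emph{Step 1: The regret bound extends to a set of positive volume.}
Let agent $i$ be idle and give all other agents the cost $g(t)^\top x$, where $g:[0,T]\to\Ball$ is measurable. Then $f_0=\frac{N-1}Ng^\top x$, and $g$ may be switched off at any time. Hence, for all $g$ and all $t\le T$,
\begin{equation}
\int_0^tg^\top x_i\,ds+\Big\|\int_0^tg\,ds\Big\|\le\rho .
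\end{equation}
Add a variable $G\in\mathbb R^n$ with $\dot G=g$. Let $\delta=\rho e^{-\omega T}/T$ and
\[
K=\{(z,G):|z-z^0|\le\delta,\ \|G\|\le\rho\}.
\]
For a fixed signal $g$, \eqref{eq_band} and Gr\"onwall's inequality show that moving the initial state by at most $\delta$ moves $x_i(t)$ by at most $\delta e^{\omega T}=\rho/T$. Therefore, for every initial condition in $K$, every $g$ and every $t$,
\begin{equation}\label{eq_robust}
\int_0^tg^\top x_i\,ds+\|G(t)\|\le3\rho .
\end{equation}

\emph{Step 2: A reactive environment.}
Close the loop with
\begin{equation}\label{eq_feedback}
g=P_{\Ball}\Big(\frac Ya\Big),\quad Y=h_i(t,z_i)+\frac G{8\rho},\quad a=\frac{6\rho}T .
\end{equation}
The resulting vector field $b$ is Lipschitz in $(z,G)$. Each of its trajectories is also the response to the fixed signal $g$ that it generates. So \eqref{eq_robust} holds on every trajectory that starts in $K$. Since $g^\top Y\ge0$ and $g^\top G=\frac12\frac d{dt}\|G\|^2$,
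\begin{equation}\label{eq_trap}
0\le\int_0^tg^\top Y\,ds\le3\rho-\|G(t)\|+\frac{\|G(t)\|^2}{16\rho}.
\end{equation}
The right hand side equals $-\rho$ when $\|G(t)\|=8\rho$. By continuity, $\|G(t)\|<8\rho$ at all times, and then \eqref{eq_trap} gives $\int_0^Tg^\top Y\,ds\le3\rho$. Whenever $\|Y\|\ge a$ we have $g^\top Y\ge a$. Hence $\|Y\|<a$ during a total time of at least $T-3\rho/a=T/2$.

\emph{Step 3: The volume expands.}
Consider a point at which $b(t,\cdot)$ is differentiable. For $j\ne i$, the feedback \eqref{eq_feedback} does not depend on $z_j$. By \eqref{eq_band}, the diagonal block $\partial\dot z_j/\partial z_j$ then has operator norm at most $\omega$. Its eigenvalues have modulus at most $\omega$, so its trace is at least $-M_j\omega$. The same holds for $j=i$, because $\dot z_i=H_i(t,z,0)$ does not involve $g$.

The block $\partial\dot G/\partial G$ has nonnegative trace, since $P_\Ball$ is monotone. When $\|Y\|<a$ this trace equals $n/(8\rho a)$. By Step 2, for almost every initial condition in $K$,
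\[
\int_0^T\operatorname{div}b\,dt\ge\frac{nT^2}{96\rho^2}-M\omega T\ge\frac{29}3\,mn\omega T .
\]
It follows from \eqref{eq_liouville} that
\begin{equation}\label{eq_expand}
\log\frac{\operatorname{vol}\Phi_T(K)}{\operatorname{vol}K}\ge\frac{29}3\,mn\omega T .
\end{equation}

\emph{Step 4: There is no room for this expansion.}
Let $\bar z$ be the solution from $z^0$ with $g=0$. By Definition \ref{def_gain}, $|H_j(t,z,g)-H_j(t,z,0)|\le\eps\le\omega$. Gr\"onwall's inequality gives, on every trajectory from $K$,
\[
|z(T)-\bar z(T)|\le(\delta+\omega T)e^{\omega T}\le\delta\Big(1+\frac{\omega T^2}\rho\Big)e^{2\omega T}.
\]
Since $1\le m\le\omega T$, we have $1+\omega T^2/\rho\le33(\omega T)^2\le e^{4.5\omega T}$. Thus $\Phi_T(K)$ lies in the product of a ball of radius $\delta e^{6.5\omega T}$ in $z$ and a ball of radius $8\rho$ in $G$. Consequently
\[
\log\frac{\operatorname{vol}\Phi_T(K)}{\operatorname{vol}K}\le6.5M\omega T+n\log8\le9\,mn\omega T ,
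\]
which contradicts \eqref{eq_expand}.
\end{proof}

Theorem \ref{thm_band} does not cover dynamics whose state is projected on a set, because a projection can collapse volume in finite time. Theorem \ref{thm_gain} does cover them.

\subsection{Minimax Regret}
For given dynamics, take the supremum of $\Reg_T^i$ over agents, environments and solutions. Let $\Reg_T^*(\eps,\omega,m)$ be the infimum of this quantity over all dynamics with gain $\eps$, bandwidth $\omega$ and order $m$.

\begin{theorem}[\bf Minimax Regret]\label{thm_minimax}
Consider any connected graph with $N\ge2$ nodes and diameter $D$, and let $\X$ be the unit ball in any dimension. If $\omega\ge2\eps$, $m\ge20N^2D$ and $\eps T\ge D+1$, then
\begin{align}
\Reg_T^*(\eps,\omega,m)&\ge\frac1{64N}\max\Big\{\Psi_D,\sqrt{\frac T{m\omega}}\Big\},\label{eq_mm_low}\\
\Reg_T^*(\eps,\omega,m)&\le3600\max\Big\{\Psi_D,\,ND\sqrt{\frac{T\log m}{m\omega}}\Big\}.\label{eq_mm_up}
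\end{align}
The dynamics that attain \eqref{eq_mm_up} have no disagreement. Their saturated fits are at most $\log(N(4+\eps T))$ times the right hand side of \eqref{eq_mm_up}.
\end{theorem}
\begin{proof}
Theorem \ref{thm_gain}(a), applied with $k=D$ to an endpoint of a diameter, gives $\Reg^*_T\ge\Psi_D/(14N)$. If $m\le\omega T$, Theorem \ref{thm_band} gives the second term of \eqref{eq_mm_low}. Otherwise $\sqrt{T/(m\omega)}\le1/\omega\le\Psi_D$, and the first term suffices.

For the upper bounds apply Corollary \ref{cor_bank} with
\[
p=\Big\lfloor\frac m{20N^2D}\Big\rfloor,\qquad\alpha=\min\Big\{\alpha^*,\frac{p\,\omega}{\log(2p)}\Big\}.
\]
Then $\eps\le\alpha\le\alpha^*$, the order is at most $m$, and the bandwidth is at most $\eps+\max\{\eps,\omega/12\}\le\omega$. Since $m/(40N^2D)\le p\le m/2$,
\[
\sqrt{\frac{DT}\alpha}\le\max\Big\{\Psi_D,\,ND\sqrt{\frac{40\,T\log m}{m\omega}}\Big\}.
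\]
Finally, $560\sqrt{40}\le3600$.
\end{proof}

\begin{remark}
We have $\Psi_D\le1$ exactly when $\eps\ge(DT)^{D/(D+1)}$. On a fixed graph, and with bandwidth unrestricted, Theorems \ref{thm_regret} and \ref{thm_gain} therefore show that a gain of order $T^{D/(D+1)}$ is necessary and sufficient to recover the constant regret of a single agent.
\end{remark}

\section{Conclusion}\label{sec_conclusion}
We studied constrained online learning by networks of deterministic dynamical systems with finite gain. Unlike in discrete time, decentralization changes the exponent of the regret. On a fixed graph the optimal rate is $\sqrt T$ when gain, bandwidth and order are fixed, and $T^{D/(2D+1)}$ when only the gain is fixed. A relayed saddle point algorithm attains both rates with exact consensus, and its saturated fit exceeds them by at most a logarithmic factor. The algorithm uses the graph, the horizon, a common initial point and noiseless links. The lower bound on the fit needs a dimension that grows with $T$, and we have not determined the optimal fit in a fixed dimension.

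\appendices
\section{Proof of Lemma \ref{lem_key}}\label{ap_key}
The second term of \eqref{eq_primal} has norm at most $\eta$. The gradient of $\frac12\|y-P_\X(y)\|^2$ is $y-x$, so
\[
\frac d{dt}\frac12\|y-x\|^2\le-\eps\|y-x\|^2+\eta\|y-x\| .
\]
Since $y(0)\in\X$, it follows that $\|y-x\|\le\eta/\eps\le1/3$ at all times. Thus $\|\dot y\|\le2\eta$, and
\begin{equation}\label{eq_speed}
\|x(t)-x(s)\|\le2\eta|t-s| .
\end{equation}
Consider the energy function
\begin{align*}
V(y)&=\tfrac12\|y-x^*\|^2-\tfrac12\|y-x\|^2\\
&=\tfrac12\|x-x^*\|^2+(y-x)^\top(x-x^*).
\end{align*}
Its gradient is $x-x^*$. The last inner product is nonnegative because $x=P_\X(y)$. Hence $0\le V\le2+2/3\le3$ along solutions, and \eqref{eq_primal} gives
\begin{equation}\label{eq_vdot}
\frac W\eta\dot V\le-\Big(\hat g_0+\sum_j\lambda_j\hat g_j\Big)^\top(x-x^*).
\end{equation}

By convexity and $f_j^+(s,x^*)=0$, we have $g_j(s)^\top(x(s)-x^*)\ge v_j(s)$. With \eqref{eq_speed}, this gives
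\[
g_j(s)^\top(x(t)-x^*)\ge v_j(s)-2\eta(t-s),\qquad s\le t .
\]
Multiply by $\kappa(t-s)$ and integrate over $s\in[0,t]$ to obtain
\[
\hat g_j(t)^\top(x(t)-x^*)\ge\hat v_j(t)-2\eta\tau .
\]
The same argument gives $\hat g_0(t)^\top(x(t)-x^*)\ge\hat r(t)-2\eta\tau$. By \eqref{eq_dual}, $\sum_j\lambda_j\hat v_j=2B\dot W\ge0$. Substituting in \eqref{eq_vdot},
\begin{equation}\label{eq_diff}
\hat r+2B\dot W\le-\frac W\eta\dot V+2\eta\tau W .
\end{equation}
Since $W$ is nondecreasing and $0\le V\le3$, integration by parts yields
\[
-\int_0^TW\dot V\,dt\le3W(0)+3\int_0^T\dot W\,dt=3W(T).
\]
Integrating \eqref{eq_diff} and using $W(0)=2$,
\[
\int_0^T\hat r\,dt+2B\big(W(T)-2\big)\le\Big(\frac3\eta+2\eta\tau T\Big)W(T).
\]
The right hand side is $B\,W(T)$, which proves \eqref{eq_key}.

For \eqref{eq_tail}, Fubini's theorem gives
\[
\int_0^T(\phi-\hat\phi)\,dt=\int_0^T\phi(s)\int_{T-s}^\infty\kappa(t)\,dt\,ds .
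\]
The absolute value is at most $2\min\{\tau,T\}\le2\sqrt{\tau T}$. This is at most $B/2$, because $B\ge2\sqrt{6\tau T}$ by \eqref{eq_eta}.

\section{Proof of the Estimates \eqref{eq_moments}}\label{ap_bank}
The function $J$ has period $p\theta$ and equals
\[
J(s)=\Big(\frac{\sin(\pi s/\theta)}{p\sin(\pi s/(p\theta))}\Big)^4 .
\]
We use $2\varphi/\pi\le\sin\varphi\le\varphi$ on $[0,\pi/2]$. On $[0,\theta/2]$ this gives $J\ge(2/\pi)^4$, while $e^{-\sigma s}\ge(2p)^{-1/p}\ge1/2$. The first integral in \eqref{eq_moments} is therefore at least $(2/\pi)^4\theta/4\ge\theta/25=1/\alpha$.

For $|s|\le p\theta/2$ we have $J(s)\le\min\{1,(\theta/(2s))^4\}$. Hence the integral of $J$ over one period is at most $4\theta/3$, and $\int_0^{p\theta/2}sJ(s)\,ds\le\theta^2/4$. On the period centered at $lp\theta$, with $l\ge1$, we have $s\le(l+\frac12)p\theta$ and $e^{-\sigma s}\le(2p)^{1-2l}$. The second integral in \eqref{eq_moments} is thus at most
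\[
\frac{\theta^2}4+\frac{4\theta^2}3\sum_{l\ge1}\Big(l+\frac12\Big)2^{1-2l}=\Big(\frac14+\frac{44}{27}\Big)\theta^2 ,
\]
which is less than $2\theta^2=1250/\alpha^2$.

\end{document}
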